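# A Dichotomy for the Weights of a Distributed Algorithm for Sparse Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the algorithm of Mou, Lin, Wang, Fullmer and Morse for solving $Ax=b$, each agent stores only the blocks of $x$ that appear in its own equations, and each block is averaged with its own weights. We ask which finite sets of stochastic weights, with positive self-weights, solve every uniquely solvable equation with a given connected block pattern, for all block sizes and all repeatedly jointly connected schedules. We prove that one of two conditions must hold. Either all blocks share an absolute probability sequence under every schedule, or the weights arise from one balanced weighting by letting each agent vary a single gain. Otherwise the error grows exponentially for some equation and some periodic schedule. The first condition is always sufficient. The second is sufficient if the balanced weighting is symmetric or the gains vary little, but not in general. This gives an exact, finitely checkable criterion for fixed weights, for sets containing a connected reversible weighting, and whenever some agent changes its relative weights.

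*Keywords:* Distributed Algorithms; Linear Equations; Switched Systems.

## 1. Motivations

A network of agents can solve $Ax=b$ by repeating two steps: each agent averages its neighbors' estimates, and then projects the average onto the solutions of its own equations. If every agent estimates all of $x$, plain averaging works on every repeatedly jointly strongly connected sequence of directed graphs [2], and so do much more general stochastic weights [3].

Mou, Lin, Wang, Fullmer and Morse [1] reduced storage and communication by letting an agent keep only the blocks of $x$ that it uses. Different blocks are then averaged by different groups of agents, with different weights. Convergence is proved in [1] for one weight rule on fixed bidirectional graphs, and for doubly stochastic weights on time-varying graphs.

Some restriction is needed. Let two agents hold the equations $2x_1-x_2=0$ and $-x_1+2x_2=0$, with initial estimates $(1,2)$ and $(2,1)$. Let both average the first unknown with weights $(\frac14,\frac34)$ and the second with weights $(\frac34,\frac14)$. Both averages equal $(\frac74,\frac74)$, and projection returns $\frac{21}{20}$ times the initial estimates. The iteration diverges.

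This paper asks which weights are safe, and shows that there are only two possibilities. The weights must be *coherent*, which generalizes both double stochasticity and the setting of [2], or *rigid*, which means that agents change only how fast they move. The obstruction is not visible in the individual weightings. For instance, the fixed-graph rule of [1] can be destabilized by one intermittent link, although it converges both with and without that link.

The earlier results on partial states that we know of are sufficient conditions. Liu and Anderson [4] give a reduced-state solver for fixed directed graphs. Alghunaim and Sayed [5] use one stochastic matrix per block and compensate with its Perron vector. Bianchi and Grammatico [6] use doubly stochastic weights or push-sum. Component-dependent weights also appear in centralized projection methods [7]. On the negative side, Li, Chen, Lou and Hong [8] show that switching can defeat a projected subgradient method when different weights select different minimizers. That mechanism is absent here, since all weightings have the solution as a fixed point.

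Our proof draws on the no-pumping theorem of statistical physics [9, 10, 11]. It says that a periodically driven reversible Markov chain carries no net current if only its barriers, or only its well depths, are varied. We show that a net current in certain auxiliary systems makes the solver diverge. We then prove a converse of the no-pumping theorem for those systems.

Section 2 states the problem and Section 3 introduces the two conditions. Section 4 contains the results, Section 5 applies them, and Section 6 concludes. The longer proofs are collected in Section 7.

*Notation:* We write $\mathbf m=\{1,\dots,m\}$. A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\mathbf 1$ a vector of ones. A vector is *positive* if all its entries are. Stochastic means row stochastic. An irreducible stochastic matrix $G$ with stationary vector $\pi$ is *reversible* if $\pi_iG(i,j)=\pi_jG(j,i)$ for all $i,j$.

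## 2. Problem Formulation

There are $m\ge2$ agents, and $x$ has $p$ blocks. A *pattern* is a list of nonempty sets $\mathcal C_1,\dots,\mathcal C_p\subset\mathbf m$, where $\mathcal C_k$ is the set of agents using block $k$. Put $\mathcal R_i=\{k:i\in\mathcal C_k\}$ and $r_i=|\mathcal R_i|$. We assume that the pattern is connected, in the sense that the graph joining agents who share a block is connected. Otherwise the problem splits into independent parts.

A block matrix $A=[A_{ik}]$ *fits* the pattern if $A_{ik}\neq0$ exactly when $i\in\mathcal C_k$. The sizes of the blocks are arbitrary. Let $\bar A_i$ be the $i$th block row with its zero blocks deleted, and let $P_i$ be the orthogonal projection onto $\ker\bar A_i$.

A *weighting* is a list $F=(F_1,\dots,F_p)$ in which $F_k$ is a stochastic matrix indexed by $\mathcal C_k$, with positive diagonal. Agent $i$ holds $x_i=\operatorname{col}\{x_{ik},k\in\mathcal R_i\}$, initialized so that $\bar A_ix_i=b_i$. When $F$ is in force, the update of [1] is
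$$
x_i(t+1)=x_i(t)-P_i\big(x_i(t)-v_i(t)\big),\qquad v_{ik}(t)=\sum_{j\in\mathcal C_k}F_k(i,j)\,x_{jk}(t). \tag{1}
$$
Let $Ax^*=b$ and $e_{ik}=x_{ik}-x_k^*$. Define $P=\operatorname{diag}\{P_1,\dots,P_m\}$ and $(S_Fe)_{ik}=\sum_jF_k(i,j)e_{jk}$. Then
$$
e(t+1)=PS_{F(t)}\,e(t),\qquad e(t)\in\operatorname{Im}P. \tag{2}
$$
Every $S_F$ fixes each vector of the agreement space $\mathcal X=\{e: e_{ik}=e_{jk}\text{ whenever }i,j\in\mathcal C_k\}$. The vectors of $\mathcal X\cap\operatorname{Im}P$ correspond to those of $\ker A$. Hence
$$
x^*\text{ is the only solution}\iff\mathcal X\cap\operatorname{Im}P=0. \tag{3}
$$

Let $\mathcal W$ be a finite set of weightings. A *word* is a finite sequence of weightings, taken from $\mathcal W$ unless stated otherwise. It is *connected* if for every $k$ the sum of its matrices $F_k$ is irreducible. A single weighting is connected if it is so as a one-letter word. Let $\bar F$ be the average of the members of $\mathcal W$. We assume throughout that $\bar F$ is connected, but no member of $\mathcal W$ need be.

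A schedule $F(1),F(2),\dots$ in $\mathcal W$ is *admissible* if, for some $l$, it is a concatenation of connected words of length $l$. This is the connectivity hypothesis of [1, Theorem 2]. We call $\mathcal W$ *universal* if $e(t)\to0$ exponentially for every $A$ of full column rank that fits the pattern, every admissible schedule and every initialization.

**Problem 1:** Determine which sets $\mathcal W$ are universal.

## 3. The Two Conditions

For $\beta\in\mathbb R^m$, we write $F_k'\beta$ for $F_k'$ applied to the restriction of $\beta$ to $\mathcal C_k$. We call $\beta$ *stationary* for $F$ if $(F_k'\beta)_i=\beta_i$ for all $k$ and all $i\in\mathcal C_k$.

**Definition 1.** $\mathcal W$ is *coherent* if there is a subspace $\mathcal V\subset\mathbb R^m$, containing a positive vector, such that for every $\beta\in\mathcal V$ and $F\in\mathcal W$ some $\beta^+\in\mathcal V$ satisfies
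$$
(F_k'\beta)_i=\beta^+_i\qquad\text{for all }k\text{ and all }i\in\mathcal C_k. \tag{4}
$$

Read backwards in time, (4) says that one sequence of vectors is, up to normalization, an absolute probability sequence for every block at once.

Coherence is easy to test. Start from $\mathcal V_0=\mathbb R^m$. Let $\mathcal V_{n+1}$ consist of those $\beta\in\mathcal V_n$ for which (4) has a solution $\beta^+\in\mathcal V_n$ for every $F$. These subspaces stabilize within $m$ steps, and $\mathcal W$ is coherent exactly when the last one contains a positive vector.

Doubly stochastic weights are coherent, with $\mathcal V=\operatorname{span}\{\mathbf 1\}$. The full-state algorithm of [2] has $p=1$ and is coherent with $\mathcal V=\mathbb R^m$. There are also sparse examples with no common stationary vector. Take the cyclic tridiagonal pattern $\mathcal C_k=\{k-1,k,k+1\}$ with $m$ divisible by 3. In each weighting, let all the $F_k$ equal one arbitrary $3\times3$ stochastic matrix with positive diagonal, indexed by residues modulo 3. The 3-periodic vectors then form a suitable $\mathcal V$.

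**Definition 2.** $\mathcal W$ is *rigid* if there are numbers $c_{ijk}\ge0$, independent of $F$, and gains $\mu_i^F\ge0$ such that, for all $F\in\mathcal W$, all $k$ and all $i\in\mathcal C_k$,
$$
F_k(i,j)=\mu_i^F\,c_{ijk}\quad(j\in\mathcal C_k,\ j\ne i),\qquad \sum_{j\ne i}c_{ijk}=\sum_{j\neq i}c_{jik}. \tag{5}
$$

Let $\rho_i^F$ be the vector of all the weights $F_k(i,j)$ with $k\in\mathcal R_i$ and $j\ne i$. We say that agent $i$ *changes its relative weights* if the vectors $\rho_i^F$, $F\in\mathcal W$, do not lie on one line through the origin. This happens, for example, if the agent listens to two different nonempty sets of other agents in two weightings. It rules out rigidity.

## 4. Main Result

### 4.1. Time-invariant Weights

**Theorem 1.** *A single connected weighting is universal if and only if it has a positive stationary vector.*

In other words, the left Perron vectors of the matrices $F_k$ must be, up to scale, restrictions of one vector. Theorem 1 is derived in Section 4.3.

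### 4.2. Time-varying Weights

The following theorem is the main result.

**Theorem 2.** *Suppose that $\mathcal W$ is neither coherent nor rigid. Then there are a matrix $A$ of full column rank that fits the pattern and a periodic admissible schedule such that $|e(t)|$ grows exponentially for all $e(1)$ outside a hyperplane of $\operatorname{Im}P$. The blocks of $x$ can be taken of size at most $m+2$.*

*If all self-weights $F_k(i,i)$ exceed $\frac12$, then for any $\tau$ the matrix and schedule can be chosen so that each weighting, once selected, is held for at least $\tau$ steps.*

The converse needs one constant. For a rigid set let $\bar\mu_i$ be the average of the $\mu_i^F$, which is positive because $\bar F$ is connected. By (5), the vector with entries $1/\bar\mu_i$ is stationary for $\bar F$. Put
$$
D_k=\operatorname{diag}\{\bar\mu_i,\ i\in\mathcal C_k\},\qquad B_k=D_k^{-1/2}\bar F_kD_k^{1/2}.
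$$
Both $B_k$ and $B_k'$ fix the positive vector $D_k^{-1/2}\mathbf 1$, and $B_k'B_k$ is irreducible. So $1$ is the largest singular value of $B_k$, and it is simple. Let $s<1$ be the largest of the remaining singular values, over all $k$.

**Theorem 3.** *$\mathcal W$ is universal in each of the following cases:*

*(a) it is coherent;*

*(b) it is rigid with $c_{ijk}=c_{jik}$ for all $i,j,k$;*

*(c) it is rigid with $|\mu_i^F/\bar\mu_i-1|<(1-s)/3$ for all $i$ and $F$.*

**Corollary 1.** *If some agent changes its relative weights, then $\mathcal W$ is universal if and only if it is coherent. If $\mathcal W$ contains a connected weighting whose matrices are all reversible, then $\mathcal W$ is universal if and only if it is coherent or rigid.*

**Proof:** By Theorems 2 and 3, it is enough to show that $c$ is symmetric when a rigid set contains a connected reversible $F$. All gains of such an $F$ are positive, and $(1/\mu_i^F)$ is stationary for it by (5). Reversibility of $F_k$ then reads $c_{ijk}=c_{jik}$. ■

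The next corollary identifies a setting in which the hypothesis of [1, Theorem 2] is necessary. Let $E$ be the $m\times p$ matrix with $E_{ik}=1$ if $i\in\mathcal C_k$ and $E_{ik}=0$ otherwise. It has rank $m$ if, for example, every agent has a private block.

**Corollary 2.** *Suppose that $E$ has rank $m$ and that some agent changes its relative weights. Then $\mathcal W$ is universal if and only if one positive vector is stationary for all its members. If moreover one member is connected and doubly stochastic, then $\mathcal W$ is universal if and only if all members are doubly stochastic.*

**Proof:** Summing (4) over $i\in\mathcal C_k$ gives $E'\beta^+=E'\beta$, so $\beta^+=\beta$. Now apply Corollary 1. Since the pattern is connected, the stationary vectors of a connected doubly stochastic weighting are the multiples of $\mathbf 1$. ■

The additional hypotheses in parts (b) and (c) of Theorem 3 cannot simply be dropped.

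**Proposition 1.** *There is a rigid set of weightings for four agents that is not universal.*

### 4.3. Currents

We now reduce Theorem 2 to two propositions. For a weighting $F$ define
$$
(H_F\beta)_i=\frac1{r_i}\sum_{k\in\mathcal R_i}(F_k'\beta)_i,\qquad d_i^F=\frac1{r_i}\sum_{k\in\mathcal R_i}F_k(i,i).
$$
A *chain* of length $N$, where $0\le N\le m$, consists of

- a sequence $i_1,k_1,i_2,\dots,k_N,i_{N+1}$ in which $i_\nu$ and $i_{\nu+1}$ are distinct members of $\mathcal C_{k_\nu}$, and
- two distinct labels $k^+,k^-\in\mathcal R_{i_1}$.

To a chain we attach a linear system with state $z=(\beta,a_1,\dots,a_N)\in\mathbb R^{m+N}$. Put
$$
\phi_0^F(z)=(F_{k^+}'\beta)_{i_1}-(F_{k^-}'\beta)_{i_1},\qquad \phi_\nu^F(z)=F_{k_\nu}(i_\nu,i_{\nu+1})\,a_\nu\quad(1\le\nu\le N).
$$
The transition matrix $T_F$ and the output $h_F$ are
$$
T_F:\quad\beta\mapsto H_F\beta,\quad a_\nu\mapsto d_{i_\nu}^Fa_\nu+\phi_{\nu-1}^F(z);\qquad\quad h_F=\phi_N^F. \tag{6}
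$$
Thus $\phi_0^F$ measures a failure of (4) at agent $i_1$, and the variables $a_\nu$ carry this signal along the chain. For a word $w=(F^1,\dots,F^l)$ put
$$
T_w=T_{F^l}\cdots T_{F^1},\qquad h_w(z)=\sum_{t=1}^lh_{F^t}\big(T_{F^{t-1}}\cdots T_{F^1}z\big),
$$
and define $H_w$ in the same way as $T_w$. Let $\sigma=\operatorname{col}\{r_1,\dots,r_m,0,\dots,0\}$.

**Lemma 1.** *For every weighting, $\sigma'T_F=\sigma'$. If $w$ is a connected word of arbitrary weightings, then $1$ is a simple eigenvalue of $T_w$ and all other eigenvalues have modulus less than 1. The fixed vector $z_w$ with $\sigma'z_w=1$ has a positive $\beta$-part $\beta_w$, which does not depend on the chain.*

In particular, $T_w^n\to z_w\sigma'$ geometrically. We call $h_w(z_w)$ the *current* of $w$ through the chain.

**Proposition 2.** *If a connected word $w$ has nonzero current through some chain, then the first conclusion of Theorem 2 holds for the schedule that repeats $w$ in reverse order.*

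**Proposition 3.** *Suppose that all connected words have zero current through all chains. Then $\bar F$ has a positive stationary vector, and $\mathcal W$ is coherent or rigid. If all self-weights exceed $\frac12$, it suffices to assume this for words made of constant runs of length at least $\tau$.*

Theorem 2 follows at once from these two propositions. They also give necessity in Theorem 1, where $\bar F=F$. Sufficiency in Theorem 1 is Theorem 3(a), with $\mathcal V$ spanned by the stationary vector.

## 5. Applications

We apply the results to the fixed-graph rule of [1]. Let $\mathcal N_i$ be the set of neighbors of agent $i$, including $i$, in a bidirectional graph that is connected on each $\mathcal C_k$. Let $d_i=\max_{k\in\mathcal R_i}|\mathcal N_i\cap\mathcal C_k|$. In each block, agent $i$ gives weight $1/d_i$ to each other neighbor holding that block and keeps the remainder. The vector $(d_1,\dots,d_m)$ is stationary, so Theorem 1 recovers [1, Theorem 1].

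### 5.1. An Intermittent Link

The illustrative pattern in [1, Eq. (2)] is
$$
\mathcal C_1=\{1,2,3\},\qquad\mathcal C_2=\{1,3\},\qquad\mathcal C_3=\{2,3\}.
$$
Its matrix $E$ is nonsingular. On the path $1-3-2$ the rule has stationary vector $(2,2,3)$. On the triangle it has stationary vector $(3,3,3)$. Each of the two weightings is universal by itself.

However, agent 1 changes its relative weights between them, and the two stationary vectors are not proportional. By Corollary 2, the pair is not universal. Switching the link $1-2$ on and off periodically makes the algorithm diverge for some uniquely solvable equation with this pattern.

If all off-diagonal weights are halved, the stationary vectors are unchanged and all self-weights exceed $\frac12$. By Theorem 2, no dwell time then protects all equations.

Plain averaging, as used in [2], fails here even on the fixed path. It gives block 1 the Perron vector $(2,2,3)$ and block 2 the Perron vector $(1,1)$. These are incompatible on agents 1 and 3, so Theorem 1 applies.

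### 5.2. Asynchronous Network Localization

Now keep the graph fixed, and let an arbitrary set of agents update at each step, using the current states of their neighbors. The other agents keep their states. These weightings are generally not doubly stochastic. They are rigid, with $c_{ijk}=1$ on the edges and $\mu_i^F\in\{0,1/d_i\}$.

By Theorem 3(b), the algorithm converges exponentially whenever every agent updates at bounded intervals. In particular, the localization scheme of [1, Section 5.2] does not require all agents to update together.

## 6. Conclusion

We have shown that a finite universal set of weights for algorithm (1) must be coherent or rigid. The criterion is exact for fixed weights, for sets containing a connected reversible weighting, and whenever some agent changes its relative weights.

One case is not decided here: rigid sets that are not coherent, have nonsymmetric $c$, and have gains outside the range in Theorem 3(c). Proposition 1 shows that divergence can occur there. Also, the equations constructed for Theorem 2 are nearly singular and use blocks of size greater than one. The theorem does not address prescribed block sizes or prescribed condition numbers.

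## 7. Appendix

We use the Perron–Frobenius theorem and the following standard fact [12]. If $\lambda$ is a simple eigenvalue of a differentiable matrix family $M(\epsilon)$, with left and right eigenvectors normalized by $\sigma'z=1$, then $d\lambda/d\epsilon=\sigma'(dM/d\epsilon)z$.

**Proof of Lemma 1:** Since each $F_k$ is stochastic,
$$
\sum_ir_i(H_F\beta)_i=\sum_k\sum_{i\in\mathcal C_k}\beta_i=\sum_ir_i\beta_i .
$$
This proves $\sigma'T_F=\sigma'$.

Each $H_F$ is nonnegative with positive diagonal, so $H_w$ has a positive entry wherever one of its factors does. The word and the pattern are connected, so $H_w$ is primitive. Its Perron root is 1, because it has a positive left fixed vector.

The matrix $T_w$ is block lower triangular. Its diagonal blocks are $H_w$ and the scalars $\prod_td_{i_\nu}^{F^t}$. These scalars lie in $(0,1)$, because during a connected word every agent gives positive weight to some other agent. The claims follow. ■

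**Proof of Proposition 2:** We construct projections for which (6) is a limit of the transposed error dynamics, and for which the current determines the derivative of an eigenvalue.

*Step 1: the projections.* Give every block $N+2$ coordinates, called levels $0,\dots,N+1$. Let $[i,k,\nu]$ be the unit vector for level $\nu$ of agent $i$'s copy of block $k$. Then
$$
S_F'[i,k,\nu]=\sum_{j\in\mathcal C_k}F_k(i,j)\,[j,k,\nu]. \tag{7}
$$
Define
$$
u_i^\nu=\frac1{\sqrt{r_i}}\sum_{k\in\mathcal R_i}[i,k,\nu],\qquad g_0=\frac{[i_1,k^+,0]-[i_1,k^-,0]}{\sqrt2},\qquad g_\nu=[i_{\nu+1},k_\nu,\nu]\quad(1\le\nu\le N).
$$
Since $i_\nu\ne i_{\nu+1}$, the vectors $u_1^0,\dots,u_m^0$, $u_{i_1}^1,\dots,u_{i_N}^N$, $g_0,\dots,g_N$ are orthonormal.

Write $j=i_{N+1}$. Let $U(\eta,\epsilon)$ be the matrix with the following $m+N$ columns:

- column $i$ is $u_i^0$, for $i\in\mathbf m$ with $i\neq j$;
- column $j$ is $\cos\epsilon\;u_j^0+\sin\epsilon\;g_N$;
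- column $m+\nu$ is $\cos\eta\;u_{i_\nu}^\nu+\sin\eta\;g_{\nu-1}$, for $1\le\nu\le N$.

The columns are orthonormal, and each is supported on a single agent. Hence $P=UU'$ is a block diagonal orthogonal projection. Take $\bar A_i=I-P_i$. No column of $U$ uses level $N+1$, so $A_{ik}\ne0$ for all $k\in\mathcal R_i$, and $A$ fits the pattern.

*Step 2: the limit $\eta\to0$.* Put $\kappa_1=1/\sqrt2$ and $\kappa_{\nu+1}=\kappa_\nu/\sqrt{r_{i_\nu}}$. For $\eta>0$ let
$$
\Lambda=\operatorname{diag}\{\sqrt{r_1},\dots,\sqrt{r_m},\kappa_1\eta,\dots,\kappa_N\eta^N\},\qquad M_F(\eta,\epsilon)=\Lambda^{-1}U'S_F'U\Lambda .
$$
Set $\epsilon=0$ and $y=U\Lambda z$, with $z$ in a bounded set. The level-0 part of $y$ is $\sum_i\sum_{k\in\mathcal R_i}\beta_i[i,k,0]+O(\eta^2)$. For $1\le\nu\le N$, its level-$\nu$ part is $\kappa_\nu\eta^\nu\big(a_\nu u_{i_\nu}^\nu+O(\eta^2)\big)$. By (7),
$$
\begin{aligned}
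(u_i^0)'S_F'y&=\sqrt{r_i}\,(H_F\beta)_i+O(\eta^2),\\
(u_{i_\nu}^\nu)'S_F'y&=\kappa_\nu\eta^\nu\big(d_{i_\nu}^Fa_\nu+O(\eta^2)\big),&&1\le\nu\le N,\\
g_\nu'S_F'y&=\kappa_{\nu+1}\eta^\nu\big(\phi_\nu^F(z)+O(\eta^2)\big),&&0\le\nu\le N.
\end{aligned}\tag{8}
$$
Comparing with (6) gives $M_F(\eta,0)=T_F+O(\eta^2)$.

*Step 3: the derivative in $\epsilon$.* Let $\xi=\sum_i\sqrt{r_i}\,u_i^0$, the vector of ones on level 0. It satisfies $S_F\xi=\xi$. It is orthogonal to every $g_\nu$ and to all levels above 0. For fixed $\eta$,
$$
\sigma'\Lambda^{-1}U'=\xi'+\epsilon\sqrt{r_j}\,g_N'+O(\epsilon^2),\qquad \xi'U\Lambda=\sigma'+O(\epsilon^2).
$$
Together with the last line of (8), these give
$$
\sigma'M_F(\eta,0)=\sigma',\qquad\sigma'\,\partial_\epsilon M_F(\eta,0)\,z=\sqrt{r_j}\,\kappa_{N+1}\eta^N\big(h_F(z)+O(\eta^2)\big). \tag{9}
$$

Let $M_w=M_{F^l}\cdots M_{F^1}$. By Lemma 1, Step 2 and (9), for small $\eta$ the matrix $M_w(\eta,0)$ has the simple eigenvalue 1, and its other eigenvalues lie in the open unit disk. Its normalized fixed vector tends to $z_w$ as $\eta\to0$.

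Let $\lambda(\epsilon)$ be the eigenvalue of $M_w(\eta,\epsilon)$ that continues 1. It is real, being simple. The product rule and (9) yield
$$
\frac{d\lambda}{d\epsilon}(0)=\sqrt{r_j}\,\kappa_{N+1}\eta^N\big(h_w(z_w)+o(1)\big)\qquad\text{as }\eta\to0 .
$$
Fix $\eta$ so small that this is nonzero. Then fix a small $\epsilon$ of the appropriate sign. Now $M_w$ has one eigenvalue greater than 1, and all its other eigenvalues lie in the open unit disk.

*Step 4: divergence.* The transpose of $\Lambda M_w\Lambda^{-1}$ is the matrix, in the basis $U$, of $PS_{F^1}\cdots PS_{F^l}$ restricted to $\operatorname{Im}P$. This is the transition matrix of (2) over one period of the reversed word. Hence the error grows exponentially outside a hyperplane.

Any vector of $\mathcal X\cap\operatorname{Im}P$ is fixed by this transition matrix, which does not have 1 as an eigenvalue. By (3), $A$ has full column rank. ■

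The next lemma turns the vanishing of currents over whole periods into a one-step identity. It is an elementary linear analogue of Livšic's criterion [13].

**Lemma 2.** *Assume the hypothesis of Proposition 3, in either form. Fix a chain and a connected word $w$. Let $\mathcal Z$ be the span of the vectors $T_\omega z_w$ over all words $\omega$, including the empty word. In the second form of the hypothesis, restrict $w$ and $\omega$ to words made of runs of length at least $\tau$. Then there is a linear functional $\Psi$ such that*
$$
T_F\mathcal Z\subset\mathcal Z,\qquad h_F(z)=\Psi(z)-\Psi(T_Fz)\quad\text{for all }z\in\mathcal Z \tag{10}
$$
*holds for every $F\in\mathcal W$ and also for $F=\bar F$.*

**Proof of Lemma 2:** Since $h_w(z_w)=0$ and $T_w^n\to z_w\sigma'$ geometrically, the series
$$
\Psi(z)=\sum_{n\ge0}h_w(T_w^nz)
$$
converges.

Consider the connected word consisting of $\omega$ followed by $n\ge1$ copies of $w$. Its normalized fixed vector $z_n$ satisfies
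$$
(I-T_w^nT_\omega+z_w\sigma')z_n=z_w .
$$
The matrix on the left tends to $I$, so $z_n\to z_w$. The current of this word is zero, that is,
$$
h_\omega(z_n)+\sum_{q=0}^{n-1}h_w(T_w^qT_\omega z_n)=0 .
$$
Letting $n\to\infty$ gives
$$
h_\omega(z_w)+\Psi(T_\omega z_w)=0. \tag{11}
$$

If all words are allowed, $\mathcal Z$ is invariant by definition. Subtracting (11) for $\omega$ from (11) for $\omega$ followed by $F$ gives (10).

Suppose instead that only long runs are allowed and that all self-weights exceed $\frac12$. The matrix $H_F'\operatorname{diag}\{r_i\}$ is the sum of the $F_k$, padded with zeros, and is strictly diagonally dominant. Since also $d_i^F>0$, the matrix $T_F$ is invertible.

The space $\mathcal Z$ is invariant under $T_F^\tau$ and $T_F^{\tau+1}$. Hence $T_F^\tau\mathcal Z=\mathcal Z$ and $T_F\mathcal Z\subset\mathcal Z$. Now compare (11) for $\omega$ followed by $\tau$ copies of $F$ with (11) for $\omega$ followed by $\tau+1$ copies. This gives the identity in (10) on $T_F^\tau\mathcal Z=\mathcal Z$.

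Finally, $T_F$ and $h_F$ are linear in the entries of $F$. Averaging (10) over $\mathcal W$ gives it for $\bar F$. ■

**Proof of Proposition 3:** If $p=1$, then $\mathcal W$ is coherent and $\bar F$ has a positive stationary vector by the Perron–Frobenius theorem. Let $p\ge2$. Then some agent holds two blocks, so chains exist. We use the same word $w$ in Lemma 2 for every chain.

By Lemma 1, $z_{\bar F}=\lim_nT_{\bar F}^nz_w$ lies in $\mathcal Z$. So (10) gives $h_{\bar F}(z_{\bar F})=0$. Apply this to all chains of length 0, and write $\bar\beta=\beta_{\bar F}$. We find that $(\bar F_k'\bar\beta)_i$ does not depend on $k\in\mathcal R_i$. It therefore equals $(H_{\bar F}\bar\beta)_i=\bar\beta_i$, and the positive vector $\bar\beta$ is stationary for $\bar F$.

*Case 1: no agent changes its relative weights.* Since $\rho_i^{\bar F}\neq0$, we have $\rho_i^F=\theta_i^F\rho_i^{\bar F}$ with $\theta_i^F\ge0$. Put
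$$
c_{ijk}=\bar\beta_i\bar F_k(i,j),\qquad\mu_i^F=\theta_i^F/\bar\beta_i .
$$
The balance condition in (5) is the stationarity of $\bar\beta$. So $\mathcal W$ is rigid.

*Case 2: an agent $i^*$ changes its relative weights.* Some $G\in\mathcal W$ has $\rho_{i^*}^G$ not parallel to $\rho_{i^*}^{\bar F}$. Hence there is a linear function
$$
f(F)=\sum_{k\in\mathcal R_{i^*}}\ \sum_{j\in\mathcal C_k,\,j\ne i^*}f_{jk}\,F_k(i^*,j)
$$
with $f(\bar F)=0$ and $f(G)\ne0$.

Take any agent $i$ and any distinct $k^+,k^-\in\mathcal R_i$. By connectivity there is a path $i=i_1,k_1,\dots,i_N=i^*$ through distinct agents, with $1\le N\le m$ and
$$
\bar F_{k_\nu}(i_\nu,i_{\nu+1})>0\qquad(1\le\nu<N). \tag{12}
$$
Every pair $(k,j)$ occurring in $f$ completes this path to a chain of length $N$. These chains have the same matrices $T_F$ and the same space $\mathcal Z$. They differ only in their outputs $F_k(i^*,j)a_N$. Combining the identities (10) with coefficients $f_{jk}$ gives a linear functional $\Psi$ such that
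$$
f(F)\,a_N=\Psi(z)-\Psi(T_Fz)\qquad\text{for }z\in\mathcal Z,\ F\in\mathcal W\cup\{\bar F\}. \tag{13}
$$

First take $F=\bar F$. The left side vanishes, so on $\mathcal Z$
$$
\Psi(z)=\lim_n\Psi(T_{\bar F}^nz)=\Psi(z_{\bar F})\,\sigma'z .
$$
Since $\sigma'T_F=\sigma'$, the right side of (13) vanishes for every $F$. Taking $F=G$ shows that $a_N=0$ on $\mathcal Z$.

We now go back along the path. If $a_\nu=0$ on $\mathcal Z$, then (6) and the invariance of $\mathcal Z$ give $\phi_{\nu-1}^F=0$ on $\mathcal Z$ for all $F\in\mathcal W\cup\{\bar F\}$. For $\nu\ge2$, (12) then gives $a_{\nu-1}=0$ on $\mathcal Z$. By induction, $\phi_0^F=0$ on $\mathcal Z$ for all $F\in\mathcal W$.

Let $\mathcal V$ be the set of $\beta$-parts of vectors in $\mathcal Z$. It is spanned by the vectors $H_\omega\beta_w$, so it does not depend on the chain. It contains the positive vector $\beta_w$ and is invariant under every $H_F$.

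Since $i$, $k^+$ and $k^-$ were arbitrary, $(F_k'\beta)_i$ is independent of $k\in\mathcal R_i$ for all $\beta\in\mathcal V$. Thus (4) holds with $\beta^+=H_F\beta$, and $\mathcal W$ is coherent. ■

**Proof of Theorem 3:** Fix $A$ of full column rank, and an admissible schedule made of connected words of length $l$. We call these words windows.

*(a)* We use the Lyapunov function of Nedić and Liu [3]. Fix a positive $\beta^*\in\mathcal V$ and a horizon $T=nl+1$. Put $\beta(T)=\beta^*$. Going backwards, obtain $\beta(t)$ from $\beta(t+1)$ by (4) with $F=F(t)$. All these vectors are positive. The sum of their entries over each $\mathcal C_k$ is constant, which bounds them from above.

Let $\delta$ be the least positive weight in $\mathcal W$. At the start $t$ of any window we have
$$
\beta_i(t)\ge\delta^{ml}\min_j\beta_j^* .
$$
If at most $m$ windows remain, this follows from the positive diagonals. Otherwise, the product of the matrices $F_k$ over the next $m$ windows is a product of $m$ irreducible matrices with positive diagonals. Its entries are therefore positive, and so at least $\delta^{ml}$. Constancy of the sum over $\mathcal C_k$ then gives the bound.

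Thus, at window boundaries, $\beta(t)$ lies in a compact set $\mathcal B\subset\mathcal V$ of positive vectors that does not depend on $n$.

Let $V(t)=\sum_i\beta_i(t)|e_i(t)|^2$. With $F=F(t)$, $e=e(t)$ and $v=S_Fe$, condition (4) gives
$$
V(t)-V(t+1)=\sum_i\beta_i(t+1)\Big(|v_i-P_iv_i|^2+\sum_{k\in\mathcal R_i}\sum_{j\in\mathcal C_k}F_k(i,j)\,|e_{jk}-v_{ik}|^2\Big).
$$
If this vanishes, the positive diagonals force $v=e=e(t+1)$, and $e_{jk}=e_{ik}$ whenever $F_k(i,j)>0$. If it vanishes throughout a window, then $e\in\mathcal X$, and $e=0$ by (3).

So for $e(t)\neq0$ the ratio $V(t+l)/V(t)$ over a window is less than 1. It depends continuously on $\beta(t+l)\in\mathcal B$ and on the direction of $e(t)$, and there are finitely many possible windows. Hence it is bounded by a constant less than 1, independent of $n$. This proves exponential convergence.

*(b)* This is the classical energy argument for relaxation methods. Let $(Ke)_{ik}=\sum_{j\ne i}c_{ijk}(e_{ik}-e_{jk})$. Then $K$ is symmetric, and
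$$
e'Ke=\tfrac12\sum_k\sum_{i\ne j}c_{ijk}|e_{ik}-e_{jk}|^2 .
$$
This form vanishes only on $\mathcal X$, so it is positive definite on $\operatorname{Im}P$.

The increment $q=e(t+1)-e(t)$ satisfies $q_i=-\mu_i^FP_i(Ke)_i$. With sums taken over the agents that have $\mu_i^F>0$,
$$
q'Ke=-\sum_i\frac{|q_i|^2}{\mu_i^F},\qquad q'Kq\le2\sum_{i,k}\frac{1-F_k(i,i)}{\mu_i^F}\,|q_{ik}|^2 .
$$
Hence one step decreases $e'Ke$ by at least $2\sum_{i,k}F_k(i,i)|q_{ik}|^2/\mu_i^F$.

Suppose there is no decrease over a window. Then $e$ is constant on it. Every agent has positive gain at some time in the window, so $PKe=0$. Thus $e'Ke=0$ and $e=0$. As there are finitely many possible windows, the contraction is uniform.

*(c)* We use a small-gain argument in the norm $\|e\|^2=\sum_i|e_i|^2/\bar\mu_i$, for which $P$ is still an orthogonal projection. In this norm, $S_{\bar F}$ fixes $\mathcal X$ and maps $\mathcal X^\perp$ into itself with norm at most $s$. Let $M$ be the restriction of $PS_{\bar F}$ to $\operatorname{Im}P$.

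Take a unit vector $v$ in the complexification of $\operatorname{Im}P$. Let $\theta$ be the squared norm of its component in $\mathcal X^\perp$, which is positive by (3). The number $\zeta=\langle v,Mv\rangle$ satisfies $|\zeta-(1-\theta)|\le s\theta$. In particular $|\zeta|<1$, so $M$ has spectral radius less than 1.

For $|\lambda|=1$ we have $|\lambda-\zeta|\ge(1-s)\theta$, and hence
$$
|\lambda-1|\le|\lambda-\zeta|+(1+s)\theta\le\frac2{1-s}|\lambda-\zeta|\le\frac2{1-s}\|(\lambda I-M)v\| .
$$
It follows that
$$
\|(I-M)(\lambda I-M)^{-1}\|=\|I-(\lambda-1)(\lambda I-M)^{-1}\|\le\frac3{1-s}. \tag{14}
$$

By (5), the error satisfies
$$
e(t+1)=Me(t)-\Delta(t)y(t),\qquad y(t)=(I-M)e(t),
$$
where $\Delta(t)$ multiplies agent $i$'s component by $\mu_i^{F(t)}/\bar\mu_i-1$. Let $Y$ be the $\ell^2$ norm of $y$ on an interval $[1,T]$. Parseval's identity and (14) give $Y\le C\|e(1)\|+\gamma Y$, where $\gamma<1$ and $C$ do not depend on $T$ or on the schedule.

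Since $I-M$ is invertible, we obtain $\sum_{t'\ge t}\|e(t')\|^2\le C_1\|e(t)\|^2$ for a constant $C_1$. This holds for $t=1$, and for every $t$ by shifting the schedule. The tail sums therefore shrink by the factor $1-1/C_1$ at each step, which gives exponential convergence. ■

**Proof of Proposition 1:** Let each of four agents have a private block, and let all four share a fifth block. In the weighting $F^i$, agent $i$ gives weight $\frac12$ to agent $i+1$ (mod 4) on the shared block, and all other off-diagonal weights are zero. These four weightings form a rigid set.

Let all blocks have size 2. Let $\Pi_1,\dots,\Pi_4$ be the orthogonal projections onto the lines spanned by $(0,1)$, $(1,1)$, $(1,2)$ and $(1,-3)$, respectively. For a positive integer $n$, let agent $i$'s equations say that its private block equals $n(I-\Pi_i)y$, where $y$ is the shared block. Under $F^i$, its copy $y_i$ is replaced by
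$$
y_i+\tfrac12\Big(\Pi_i+\frac{I-\Pi_i}{1+n^2}\Big)(y_{i+1}-y_i).
$$
As $n\to\infty$, the effects of $n$ and of $n^3$ repetitions of $F^i$ tend respectively to the maps
$$
X_i:\ y_i\leftarrow y_i+\Pi_i(y_{i+1}-y_i),\qquad Y_i:\ y_i\leftarrow y_{i+1}.
$$

Let $a=(2,0)$ and $d=(2,-1)$. Applying $X_2,X_1,Y_2,Y_4,Y_3,Y_1$ in this order takes $(a,a,0,0)$ to $(0,0,d,d)$. Applying $X_4,X_3,Y_4,Y_2,Y_1,Y_3$ then gives $\frac54(a,a,0,0)$. So for large $n$ the corresponding connected word has a transition matrix of spectral radius greater than 1.

It remains to make the solution unique. Append two coordinates to the shared block. Let agent 1 require them to equal $\epsilon y$, and let the other agents require them to vanish. For $\epsilon\ne0$ the matrix has full column rank. The projections depend continuously on $\epsilon$, so the spectral radius still exceeds 1 for small $\epsilon$. ■
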